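\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rs}{R_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\poly}{poly}

\title{Farthest Points in an Intersection of Balls:\\ How Far Polynomial Algorithms Reach into the Convex Hull of the Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for the point of an intersection of $m$ balls in $\R^n$ that is farthest from a given point $C_0$. This is easy when $C_0$ is not interior to the convex hull of the centers. For congruent balls, Costandin treated points on a facet of the hull and in an unspecified neighborhood of such points.

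We extend this result in three steps, for arbitrary radii, and prove a matching lower bound for each step. Over a simplicial facet, the problem is polynomial on an explicit pyramid, and it can be NP-hard immediately beyond the pyramid. On an explicit neighborhood of a simplicial face of codimension $j$, it is solvable in time $m^{O(j)}$, and the order of the exponent is optimal under the Exponential Time Hypothesis. For every $C_0$, radii at most $r$, and $n,\,m/n\to\infty$, the additive error $(1+o(1))\,r\sqrt{2\ln(m/n)/n}$ is attainable in polynomial time, and the leading constant is optimal unless $\mathrm P=\mathrm{NP}$. We also correct the assertion that the maximizer for a facet point is always a vertex.
\end{abstract}

\section{Introduction}

Let $m>n\ge2$, let $C_0,C_1,\dots,C_m\in\R^n$, and let $r_1,\dots,r_m>0$ have maximum $r$. Put
\begin{align*}
f_k(x)&=\|x-C_k\|^2-r_k^2, & h&=\max_k f_k, & \cQ&=\{h\le0\}=\bigcap_{k=1}^m\bar{\mathcal B}(C_k,r_k),\\
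g(x)&=\|x-C_0\|^2, & \rho&=g-h, & \cK&=\conv(C_1,\dots,C_m).
\end{align*}
We assume $\cQ\neq\emptyset$ and study
\begin{equation}\label{P}
\Rs=\max_{x\in\cQ}\|x-C_0\|.
\end{equation}
Each $\rho_k=g-f_k$ is affine with gradient $2(C_k-C_0)$. Hence $\rho=\min_k\rho_k$ is concave, and $\bar R^2=\max_{\cQ}\rho$ is a convex relaxation of \eqref{P}. A \emph{vertex} of $\cQ$ is a point of $\cQ$ lying on $n$ of the spheres whose centers are affinely independent. Such $n$ spheres have at most two common points.

In algorithmic statements, the points $C_k$ and the numbers $r_k^2$ are rational. To \emph{solve} \eqref{P} means to decide $\Rs^2\ge t$ exactly for a given rational $t$, and to return $x\in\cQ$ with $g(x)\ge\Rs^2-2^{-L}$ for an $L$ given in unary. The coordinates of $x$ may involve one square root. We use the standard size bounds for rational linear systems \cite{schrijver}. We also use the fact that a nonzero algebraic number of bounded degree and polynomial encoding length has absolute value at least $2^{-\poly}$.

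The following results are known.
\begin{enumerate}
\item Beck \cite{beck} proved that the semidefinite relaxation is exact for fewer than $n$ balls. Xia, Yang and Wang \cite{xyw} proved exactness whenever $C_0\notin\inte\cK$, and whenever $\rho$ has a global maximizer outside $\inte\cQ$. They showed that \eqref{P} is NP-hard, and polynomial if $n$ or $m-n$ is fixed. They also gave an approximation ratio, at most $1/2$, for a shifted squared objective. Bienstock and Michalka \cite{bm} treat general quadratic objectives over a fixed number of balls.

\item Costandin \cite{cos} considers equal radii and assumes that no facet of $\cK$ contains more than $n$ centers. Lemma 1 there says that for $C_0\in\partial\cK$ there are one, two or uncountably many maximizers. Theorem 1 there assumes in addition that $\cQ\subseteq\inte\cK$ and that $C_0$ is in the relative interior of a facet. It asserts that the maximizer is unique and is a vertex. The paper concludes that this maximizer is computable in polynomial time and is shared by all sufficiently close points. It asks about polynomial algorithms inside $\cK$.

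\item For points inside $\cK$, a randomized method for approximating $\Rs$ is proposed in \cite{cos2}.
\end{enumerate}

This paper proves three pairs of upper and lower bounds. The upper bounds assume neither equal radii nor $\cQ\subseteq\cK$.
\begin{enumerate}
\item \emph{Facets.} Theorem \ref{T1} replaces the small neighborhood in \cite{cos} by an explicit pyramid over the whole facet. It has two cases. In the first, the relaxation is exact, and the vertex assertion of \cite{cos} can fail (Remark \ref{ex}). In the second, one vertex is optimal throughout the pyramid, and Theorem \ref{T4} shows that NP-hardness begins immediately beyond it.

\item \emph{All faces.} Theorem \ref{T2} and Corollary \ref{C2} solve \eqref{P} in time $m^{O(j)}$ near faces of codimension $j$, for any $n$ and $m-n$. Theorem \ref{T5} shows that, under the Exponential Time Hypothesis, the exponent cannot be $o(j)$.

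\item \emph{All points.} Write
\[
\omega(m,n)=\sqrt{2\ln(m/n)/n}.
\]
Let $m$ be polynomially bounded in $n$, with $m/n\to\infty$. Unless $\mathrm P=\mathrm{NP}$, the best additive error attainable in polynomial time is $(1+o(1))\,r\,\omega(m,n)$. The upper bound, Theorem \ref{T3}, is a reduction to the discrepancy algorithm of Jones and McPartlon \cite{jm}. The main work is the lower bound, Theorem \ref{T6}, which applies to all polynomial algorithms.
\end{enumerate}

\section{Geometry Results}

We start with the relaxation. The exactness statements in the first lemma are due to \cite{xyw}, and part 2 is a quantitative form of the ray argument used there.

\begin{lemma}\label{L1}
\begin{enumerate}
\item We have $\Rs\le\bar R$, and $\bar R\le r$ if $C_0\in\cK$. In polynomial time one can decide $\bar R^2\ge t$ and find a rational $z\in\cQ$ with $\rho(z)\ge\bar R^2-2^{-L}$.
\item Let $\delta\ge0$, and let $u$ be a unit vector with $\ip{C_k-C_0}{u}\ge-\delta$ for all $k$. Let $z\in\cQ$, and let $x$ be the last point of $\cQ$ on the ray $z+\R_+u$. Then
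\[
\|x-C_0\|\ge\sqrt{\rho(z)}-2\delta .
\]
If $u\perp z-C_0$, then $2\delta$ can be replaced by $\delta$.
\item Suppose that $C_0\notin\inte\cK$, or that we are given a global maximizer $v$ of $\rho$ with $h(v)\ge0$. Then $\Rs=\bar R$, and \eqref{P} is solvable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $C_0=0$.

1. On $\cQ$ we have $g\le\rho$. If $0=\sum\lambda_kC_k$ is a convex combination, then
\[
\rho\le\sum\lambda_k\rho_k=\sum\lambda_k(r_k^2-\|C_k\|^2)\le r^2.
\]
Next, $\bar R^2\ge t$ holds if and only if
\[
\min\{\|x\|^2-\tau:\ t\le\tau\le\rho_k(x)\text{ for all }k\}\le0 .
\]
In that case a minimizer $x$ lies in $\cQ$ and has $\rho(x)\ge t$. This convex quadratic program is solvable exactly in polynomial time \cite{ktk}. Bisection on $t$ gives $z$.

2. Write $x=z+tu$. Since $h(x)=0$,
\[
\|x\|^2=\rho(x)\ge\rho(z)-2\delta t.
\]
The first claim follows from $t\le\|x\|+\|z\|\le\|x\|+\sqrt{\rho(z)}$. If $u\perp z$, then $t\le\|x\|$, and so $\rho(z)\le(\|x\|+\delta)^2$.

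3. If $0\notin\inte\cK$, linear programming gives a direction $u$ for which part 2 applies with $\delta=0$. In the other case, for $z\in\cQ$ the segment $[z,v]$ contains a point $x$ with $h(x)=0$. By concavity $g(x)=\rho(x)\ge\rho(z)$. In both cases every $z\in\cQ$ yields $x\in\cQ$ with $g(x)\ge\rho(z)$, and part 1 finishes the proof.
\end{proof}

The count of maximizers in \cite{cos} now follows without any assumption on the radii or on the position of the centers.

\begin{corollary}\label{C1}
If $C_0\notin\inte\cK$, then \eqref{P} has one, two or uncountably many maximizers. If also $\cQ\subseteq\cK$, it does not have exactly two.
\end{corollary}

\begin{proof}
Let $C_0=0$, and choose $u\ne0$ with $\ip{C_k}{u}\ge0$ for all $k$. The maximizers are the points of norm $\bar R$ in the polyhedron $\{\rho\ge\bar R^2\}$, and $u$ is a recession direction of this polyhedron.

Suppose the segment between two maximizers is not parallel to $u$. Pushing its points along $u$ to the sphere of radius $\bar R$ gives uncountably many maximizers. Otherwise all maximizers lie on one line parallel to $u$, so there are at most two. If there are two, they are mirror images in $u^\perp$. One of them then has $\ip{x}{u}<0$ and lies outside $\cK$.
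\end{proof}

The following identity is used repeatedly. Let $C_0=\sum_{k\in I}\lambda_kC_k$ be a convex combination, and let $v$ satisfy $f_k(v)=h(v)$ for all $k\in I$. The affine function $\sum\lambda_k\rho_k$ has zero gradient, so it equals $\rho(v)$ everywhere. Therefore
\begin{equation}\label{id}
g(x)=\rho(v)+\sum_{k\in I}\lambda_kf_k(x),\qquad \rho(x)\le\rho(v)\qquad(x\in\R^n).
\end{equation}
Moreover, $\rho(x)=\rho(v)$ forces $f_k(x)=h(x)$ whenever $\lambda_k>0$.

We now construct the pyramid. Let $\cK$ be full-dimensional, and let $F$ be a facet containing exactly the centers $C_1,\dots,C_n$. Let $u$ be its inner normal. As in \cite{cos}, consider the axis $\ell=\{f_1=\dots=f_n\}$, a line with direction $u$. For $k>n$, the affine function $f_k-f_1$ strictly decreases in direction $u$. Hence the part of $\ell$ on which $h=f_1$ is a ray $v+\R_+u$. After relabeling, $f_{n+1}(v)=h(v)$. Let $\Sigma$ be the simplex $\conv(C_1,\dots,C_{n+1})$.

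Suppose $h(v)<0$. For $i\le n+1$, let $u_i$ be the inner normal of the facet of $\Sigma$ opposite $C_i$, so that $u_{n+1}=u$. On the ray $v+\R_+u_i$, the functions $f_k$ with $k\le n+1$ and $k\ne i$ coincide, and $f_i$ is smaller except at $v$. Let $x_i$ be the unique point of this ray where the common value is zero. Put
\[
d_i=-f_i(x_i)>0,\qquad O=\frac{\sum_{i\le n+1}C_i/d_i}{\sum_{i\le n+1}1/d_i},\qquad \Pi=\conv(F\cup\{O\}).
\]

\begin{theorem}\label{T1}
Let $F$, $v$ and $\Sigma$ be as above.
\begin{enumerate}
\item If $h(v)\ge0$, then \eqref{P} is solvable in polynomial time for all $C_0\in\Sigma$. The maximizer is unique for $C_0\in\inte\Sigma$. If $\cQ\subseteq\cK$, it is also unique for $C_0\in\relint F$.
\item If $h(v)<0$, then $x_{n+1}$ is a vertex of $\cQ$, computable in polynomial time. It is a maximizer for all $C_0\in\Pi$, and the only one for $C_0\in\inte\Pi\cup\relint F$.
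\end{enumerate}
\end{theorem}

\begin{proof}
Write $C_0=\sum_{k\le n+1}\lambda_kC_k\in\Sigma$. By \eqref{id}, $v$ is a global maximizer of $\rho$.

1. Lemma \ref{L1} gives the algorithm and $\Rs=\bar R$. Suppose that there are two maximizers. Their midpoint $z\in\cQ$ has $g(z)<\bar R^2\le\rho(z)$. So $z$ lies in $\inte\cQ$ and maximizes $\rho$ over $\cQ$, hence over $\R^n$. It follows that every maximizer $x$ of \eqref{P} has $\rho(x)=\rho(v)$.

If $C_0\in\inte\Sigma$, this forces $f_1(x)=\dots=f_{n+1}(x)$, that is, $x=v$, a contradiction. If $C_0\in\relint F$, it forces $x\in\ell$. There are then exactly two maximizers, which Corollary \ref{C1} excludes when $\cQ\subseteq\cK$.

2. The point $x_{n+1}$ lies on the ray where $h=f_1=\dots=f_n$, so it is a vertex of $\cQ$. It is found by linear algebra and one quadratic equation. The key inequality is
\begin{equation}\label{cut}
\Phi(x):=\sum_{k\le n+1}\frac{f_k(x)}{d_k}\le-1\qquad(x\in\cQ).
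\end{equation}
The vectors $u_i$ span $\R^n$, and a combination of them with positive coefficients vanishes. Hence $v\in\inte\conv(x_1,\dots,x_{n+1})$. Also, every $x$ can be written as $v+\sum_i\beta_i(x_i-v)$, with all $\beta_i\ge0$ and $\beta_l=0$ for some $l$.

If $\sum\beta_i\le1$, then $x\in\conv(x_1,\dots,x_{n+1})$. Here \eqref{cut} holds because $\Phi$ is convex and $\Phi(x_i)=-1$. Now let $\sum\beta_i>1$. The function $f_k-f_l$ is affine and vanishes at $v$, so $f_k(x)-f_l(x)=-\beta_kd_k$. Since $f_l(x)\le0$,
\[
\Phi(x)=f_l(x)\sum_k\frac1{d_k}-\sum_k\beta_k<-1 .
\]
This proves \eqref{cut}.

Put $\nu=\lambda_{n+1}d_{n+1}\ge0$. Then $C_0\in\Pi$ if and only if $\lambda_kd_k\ge\nu$ for all $k\le n$. In that case \eqref{id} and \eqref{cut} give, for $x\in\cQ$,
\[
g(x)=\rho(v)+\nu\,\Phi(x)+\sum_{k\le n}\Bigl(\lambda_k-\frac{\nu}{d_k}\Bigr)f_k(x)\le\rho(v)-\nu=g(x_{n+1}).
\]
On $\inte\Pi\cup\relint F$, all coefficients in the last sum are positive. Equality then forces $f_1(x)=\dots=f_n(x)=0=h(x)$. So $x$ lies on $v+\R_+u$ and equals $x_{n+1}$.
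\end{proof}

\begin{remark}\label{ex}
In case 1 the maximizer need not be a vertex and need not be locally constant, even under all the hypotheses of \cite[Theorem 1]{cos}. In $\R^3$, take the centers $\pm e_3,\pm ae_1,\pm ae_2$ with $a=23/25$, and take $r_k^2=101/100$ for all $k$. The first two balls give $\|x\|^2+2|x_3|\le1/100$. Hence $\cQ\subseteq\bar{\mathcal B}(0,1/10)\subseteq\inte\cK$.

Let $C_0=(c,c_3)$ with $0\ne c\in\R^2$ and $|c_3|<1$. On $\cQ$ we have
\[
g(x)-\|C_0\|^2\le\tfrac1{100}-2(1-|c_3|)|x_3|-2\ip{c}{(x_1,x_2)}\le\tfrac1{100}+\tfrac15\|c\|,
\]
and equality throughout is possible only at $x=-(c,0)/(10\|c\|)$. Take $C_0$ at or near the facet centroid $(a,a,1)/3$. Then this $x$ is interior to the other four balls, since $a^2+\sqrt2a/10<1$. It is therefore the unique maximizer. It lies on only two spheres, and it moves with $C_0$.
\end{remark}

To pass from facets to arbitrary faces, we need a valid replacement for \cite[Lemma 2]{cos}. Related extreme point arguments appear in \cite[Section 5]{xyw}. Let $\Gamma=\{(x,t):t\le\rho(x)\}$, a polyhedron in $\R^{n+1}$.

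\begin{lemma}\label{L2}
Let $C_0\in\inte\cK$, and let $(v,\rho(v))$ be a vertex of $\Gamma$ at which $t$ is maximal. If $h(v)<0$, then some maximizer of \eqref{P} is a vertex of $\cQ$.
\end{lemma}

\begin{proof}
Since $C_0\in\inte\cK$, the set $\Gamma'=\Gamma\cap\{t\ge\Rs^2\}$ is a polytope. For a maximizer $x^\star$, the convex function $\psi(x,t)=g(x)-t$ vanishes at $(x^\star,\Rs^2)\in\Gamma'$. Hence $\psi\ge0$ at some vertex of $\Gamma'$. On the other hand, $\psi(v,\rho(v))=h(v)<0$.

Join the former vertex to the latter by a path in the graph of $\Gamma'$. First follow edges on which $t$ strictly increases, and then edges of the face where $t$ is maximal. Each of these edges is contained in an edge of $\Gamma$. The path contains a point $(x,t)$ with $\psi(x,t)=0$.

Since this point is on an edge of $\Gamma$, we have $t=\rho(x)=\rho_k(x)$ for $n$ indices $k$ whose normals $(2(C_k-C_0),-1)$ are linearly independent. The corresponding centers are affinely independent, and $f_k(x)=h(x)=0$ for these indices. Thus $x$ is a vertex of $\cQ$, and $g(x)=t\ge\Rs^2$.
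\end{proof}

Let $\Delta$ be the smallest positive value of $-f_k(x)$, over all $k$ and all vertices $x$ of $\cQ$. Put $\Delta=r^2$ if there is no such value. Thus $2^{-\poly}\le\Delta\le r^2$ for rational data. Let $\delta(C)$ be the distance from a point $C$ to $\partial\cK$. Let $D_j(C)$ be the distance from $C$ to the union of all convex hulls of $n-j$ centers, with $D_n=\infty$.

\begin{theorem}\label{T2}
There is an algorithm which, given $j\in\{1,\dots,n\}$, runs in time $m^{O(j)}$ times a fixed polynomial in the input length, and solves \eqref{P} whenever $C_0\notin\inte\cK$ or
\begin{equation}\label{wedge}
\delta(C_0)<\frac{\Delta}{8r^2}\,D_j(C_0).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{L1}, we may assume $C_0\in\inte\cK$. Maximize $t$ over $\Gamma$, and compute a basis that is both primal and dual optimal. This takes polynomial time \cite{meg}. We obtain a point $v$, a set $I$ of $n+1$ indices with affinely independent centers, and weights $\lambda_k$ as in \eqref{id}. If $h(v)\ge0$, apply Lemma \ref{L1}.

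Otherwise, list the $m^{O(j)}$ sets $J$ of $n$ indices that have affinely independent centers and satisfy $|J\setminus I|\le j$. For each $J$, compute the at most two common points of its spheres. Among those lying in $\cQ$, return one farthest from $C_0$. We show that this list contains the optimal vertex $x$ given by Lemma \ref{L2}. This is clear for $j=n$, so let $j<n$. The argument is a form of reduced cost fixing.

Apply part 2 of Lemma \ref{L1} with $z=v$ and the inner normal of a facet nearest to $C_0$. It gives $\bar R-\Rs\le2\delta(C_0)$. Since $\rho(v)=\bar R^2\le r^2$, identity \eqref{id} yields
\[
\Delta\sum_{k\in I:\,f_k(x)<0}\lambda_k\le\bar R^2-\Rs^2\le4r\,\delta(C_0).
\]
Suppose that $f_k(x)<0$ for some $j+1$ indices in $I$. Transfer their weights to one of the other $n-j$ indices of $I$. The diameter of $\cK$ is at most $2r$, because $\cQ\ne\emptyset$. So the transfer moves $C_0$ by at most $8r^2\delta(C_0)/\Delta$, into the convex hull of $n-j$ centers. This contradicts \eqref{wedge}.

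Hence $f_k(x)=0$ for some $n+1-j$ indices in $I$. Since $x$ is a vertex, these extend to a set $J$ of $n$ indices with affinely independent centers and $f_k(x)=0$. This set is on the list.
\end{proof}

\begin{corollary}\label{C2}
Suppose $C\in\partial\cK$ is not a convex combination of $n-j$ centers. Then the algorithm of Theorem \ref{T2} solves \eqref{P} for all $C_0$ with
\[
\|C_0-C\|<\frac{\Delta}{9r^2}\,D_j(C).
\]
\end{corollary}

\begin{proof}
We have $\delta(C_0)\le\|C_0-C\|$. Since $\Delta\le r^2$, we also have $D_j(C_0)\ge\frac89D_j(C)$. So \eqref{wedge} holds.
\end{proof}

\begin{remark}[Scope of the algorithm]
Under the general position assumption of \cite{cos}, a face of codimension $j$ is a simplex containing exactly $n+1-j$ centers. Corollary \ref{C2} applies at every point of its relative interior, so it covers all of $\partial\cK$. Without general position, it still applies with $j=1$ at almost every boundary point of a full-dimensional $\cK$. The algorithm does not need to know the face, $\Delta$, or the distances in \eqref{wedge}, and it does not test \eqref{wedge}.
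\end{remark}

For arbitrary $C_0$ we use the following result of Jones and McPartlon \cite[Theorem 5]{jm}. Given $m\ge16d$ unit vectors $a_k\in\R^d$, a deterministic polynomial algorithm finds a unit vector $u$ with
\begin{equation}\label{JM}
\max_k\ip{a_k}{u}\le\bigl(1+O(1/\ln(m/d))\bigr)\,\omega(m,d).
\end{equation}
Directions having small inner product with all data points were used for the related maximin dispersion problem by Wang and Xia \cite{wx}.

\begin{theorem}\label{T3}
For $m\ge16n$ and any $C_0$, a deterministic polynomial algorithm finds $x\in\cQ$ with
\[
\|x-C_0\|\ge\Rs-\Bigl(1+O\Bigl(\frac1n+\frac1{\ln(m/n)}\Bigr)\Bigr)\,r\,\omega(m,n).
\]
\end{theorem}

\begin{proof}
Let $C_0=0$, and compute $z\in\cQ$ with $\sqrt{\rho(z)}\ge\bar R-r/n^2$. Let $V$ be a subspace of dimension $n-1$ orthogonal to $z$. The projection of $-C_k$ onto $V$ equals that of $z-C_k$, so its norm is at most $r$.

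Normalize these projections, replace any zero vector by an arbitrary unit vector, and apply \eqref{JM} in $V$. We obtain a unit vector $u\perp z$ with $\ip{C_k}{u}\ge-\delta$ for all $k$, where $\delta$ is $r$ times the right side of \eqref{JM} for $d=n-1$. Part 2 of Lemma \ref{L1} gives $x\in\cQ$ with $\|x\|\ge\Rs-r/n^2-\delta$.

Finally, $\omega(m,n-1)=(1+O(1/n))\,\omega(m,n)$. Rounding the unit vectors, and replacing $u$ by a rational direction in $V$, each to accuracy $n^{-2}$, costs a further $O(r/n^2)$. The stated bound absorbs these terms.
\end{proof}

\section{Application: Subset Sum, Clique and Label Cover}

We now encode three combinatorial problems as instances of \eqref{P}, one for each theorem of Section 2. For a finite set $A$ with $0\in\inte\conv A$, put
\[
M(A)=\max\{\|y\|:\ip{a}{y}\le1\text{ for all }a\in A\},
\qquad\text{so that}\qquad
\frac1{M(A)}=\min_{\|u\|=1}\max_{a\in A}\ip{a}{u}.
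\]

\subsection{An intersection of balls associated to Subset Sum}

We use Subset Sum in the following NP-complete form: given $S\in\mathbb Z^N$ and $T\in\mathbb Z$, is there $y\in\{-1,1\}^N$ with $\ip{S}{y}=T$? Encoding it by the corners of a box is standard; see \cite{cos,xyw}. Here the encoding is placed behind any prescribed pyramid.

\begin{theorem}\label{T4}
Let $m=n+1$ balls with rational data, $n\ge4$, be in case 2 of Theorem \ref{T1}. Let $C_0$ be any rational point of $\inte\Sigma\setminus\Pi$, and let a Subset Sum instance with $N=n-3$ be given. In polynomial time one can add $O(n)$ balls, of possibly different radii, and compute a rational $R^2$, such that:
\begin{enumerate}
\item $F$ is still a facet containing exactly $n$ centers, and $v$, $\Sigma$ and $\Pi$ are unchanged;
\item the new instance has $\Rs\ge R$ if and only if the Subset Sum instance has a solution.
\end{enumerate}
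\end{theorem}

\begin{proof}
Let $C_0=0$. Since $m=n+1$, all the points $x_i$ lie in $\cQ$. By \eqref{id}, $g(x_i)=\rho(v)-\lambda_id_i$. Choose $i$ with $g(x_i)$ maximal. Since $C_0\notin\Pi$, we have $g(x_i)>g(x_{n+1})$. By strict convexity, $g(x_i)>g(v)$. Hence there is a rational point $w$ on the open segment $(v,x_i)$ with
\[
g(w)>\max\{g(v),g(x_{n+1})\}.
\]
It lies in $\inte\cQ$.

Choose nonzero, pairwise orthogonal rational vectors $p_1,\dots,p_N$, all orthogonal to $v$, $w$ and $u$. Take them so short that the box $\{w+\sum y_lp_l:y\in[-1,1]^N\}$ lies in $\inte\cQ$. All these choices can be made in polynomial time. The corners of the box have a common norm $R>\|w\|$, and its other points have smaller norm. Also $R^2<\rho(v)$, because $g<\rho$ on $\inte\cQ$.

Along $[v,x_{n+1}]$, the function $\rho_1$ decreases from $\rho(v)$ to $g(x_{n+1})<R^2$. Let $v'$ be the point of this segment with $\rho_1(v')=R^2$. It is rational, and $\|v\|,\|v'\|<R$. Let $\mathcal T$ be the polytope of all points
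\[
(1-\alpha-\beta)v+\beta v'+\alpha w+\sum_l y_lp_l,
\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le1,\quad|y_l|\le\alpha,\quad\ip{S}{y}=\alpha T .
\]
Each such point is a convex combination of $v$, $v'$ and a point of the box. If Subset Sum has a solution, then $\mathcal T$ contains a corner of the box. Otherwise $\mathcal T$ lies in the open ball $\mathcal B(0,R)$.

The parameters $(\alpha,\beta,y)$ are affine coordinates on a hyperplane. So $\mathcal T$ is described by $O(n)$ rational linear inequalities in $\R^n$. Relax each of them by $\zeta>0$, and write the results as $\phi(x)\ge0$. Each $\phi$ is positive on $\mathcal T$. By the size bounds for linear systems, we can take $\zeta=2^{-\poly}$ so small that the relaxed polytope lies in $\mathcal B(0,R)$ whenever $\mathcal T$ does.

For each $\phi$, add the ball $\{f\le0\}$, where
\[
f=g-R^2-\kappa\phi,\qquad
\kappa=\frac{\rho(v)-R^2}{\phi(v)-\frac12\min\{\phi(v),\phi(v')\}}>0 .
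\]
Since $f-f_1=\rho_1-R^2-\kappa\phi$, we get
\begin{align*}
(f-f_1)(v)&=\rho(v)-R^2-\kappa\phi(v)<0,\\
(f-f_1)(v')-(f-f_1)(v)&=\kappa\bigl(\phi(v)-\phi(v')\bigr)-\bigl(\rho(v)-R^2\bigr)<0 .
\end{align*}
The first line gives $f(v)<0$, so the ball has positive radius. The second says that its center is strictly on the inner side of the hyperplane of $F$. Together they give $f<f_1$ on $v+\R_+u$. This proves part 1.

A corner of the box that lies in $\mathcal T$ satisfies all the old and new constraints, and has norm $R$. Conversely, a point of the new intersection with $g\ge R^2$ satisfies $\phi\ge0$ for every $\phi$. This is impossible if Subset Sum has no solution.
\end{proof}

\subsection{An intersection of balls associated to Clique}

Under the Exponential Time Hypothesis (ETH), no algorithm decides in time $\varphi(q)N^{o(q)}$ whether a graph on $N$ vertices has a clique of size $q$, for any computable $\varphi$ \cite{chkx}. The product of polygons in the first step below follows Knauer, K\"onig and Werner \cite{kkw}.

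\begin{theorem}\label{T5}
Under ETH, no algorithm solves all instances satisfying \eqref{wedge} in time $\varphi(j)\cdot(\text{input length})^{o(j)}$, for any computable $\varphi$. This holds even for equal radii, with $C_0$ arbitrarily close to a point in the relative interior of a simplicial face of codimension $j$.
\end{theorem}

\begin{proof}
Let a graph on $\{1,\dots,N\}$ be given, with $N\ge3$. Choose distinct rational unit vectors $w_1,\dots,w_N\in\R^2$ whose convex hull $W$ has $0$ in its interior. Let $\gamma\in[0,1)$ be a rational upper bound for their pairwise inner products. Let $P$ consist of the points $(y_1,\dots,y_q)\in W^q$ such that
\[
\ip{w_\alpha}{y_i}+\ip{w_\beta}{y_l}\le1+\gamma
\]
for all $i<l$ and all nonadjacent or equal $\alpha,\beta$. On $P$ we have $\|y\|^2\le q$, and equality is attained if and only if there is a $q$-clique.

After a rational dilation, write $P=\{y:\ip{a}{y}\le1,\ a\in A\}$ with all $\|a\|\le1$. Put $M=M(A)$. The number $M^2$ is rational of polynomial length, so polynomially many of its bits decide the clique problem.

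Let $j=2q+1$, and take any polynomially bounded $n>j$. In $\R^j=\R^{2q}\times\R$, define the rational unit vectors
\[
e=(0,1),\qquad c_a=e-\theta_a(a,1),\quad\text{where}\quad\theta_a=\frac2{1+\|a\|^2}\ge1 .
\]
Let $B$ consist of $n-j+1$ rational unit vectors in $\R^{n-j}$, close enough to the vertices of a regular simplex that $M(B)\le2n$. Take the centers $(b,e)$ and $(b,c_a)$, for $b\in B$ and $a\in A$, all with squared radius $3$. Then $\conv B\times\{e\}$ is a face of codimension $j$. It contains exactly $n+1-j$ centers, and $C=(0,e)$ is in its relative interior. Let $C_0=(1-\epsilon)C$, with any rational $0<\epsilon\le1/(2n)$.

Write $x=(x',y,-t)$, and put
\[
\beta=\max_{b\in B}\ip{b}{-x'}\ge\frac{\|x'\|}{2n},\qquad
\mu=\max\Bigl\{0,\max_{a\in A}\theta_a(\ip{a}{y}-t)\Bigr\},\qquad
\nu=t+\frac{\beta+\mu}{\epsilon}.
\]
Then $h(x)=\|x\|^2+2(t+\beta+\mu)-1$. On $\partial\cQ$, where the maximum is attained, this gives
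\[
g(x)=1+(1-\epsilon)^2-2\epsilon\nu .
\]
Put $t'=t+\mu$. Since $\theta_a\ge1$, we have $\ip{a}{y}\le t'$ for all $a$. Hence $t'\ge0$ and $\|y\|\le Mt'$. Moreover $\nu\ge t'+\mu+2n\beta$, so
\[
\|x\|\le\sqrt{1+M^2}\,t'+\mu+2n\beta\le\sqrt{1+M^2}\,\nu .
\]
On $\partial\cQ$ we therefore have
\[
1=\|x\|^2+2(t'+\beta)\le(1+M^2)\nu^2+2\nu .
\]
Equality holds at the boundary point with $x'=0$, $t>0$ and $y=ty^\star$, where $y^\star\in P$ has norm $M$. Solving the quadratic gives
\[
\Rs^2=1+(1-\epsilon)^2-\frac{2\epsilon}{1+\sqrt{2+M^2}} .
\]
So solving \eqref{P} decides the clique problem, for every such $\epsilon$. Finally, $\Delta$ and $D_j(C)$ are at least $2^{-\poly}$ and do not depend on $\epsilon$. As in Corollary \ref{C2}, condition \eqref{wedge} holds for all $\epsilon\le2^{-\poly}$.
\end{proof}

\subsection{An intersection of balls associated to Label Cover}

We combine two configurations in orthogonal subspaces. The first occupies few dimensions and carries the hardness. The second occupies nearly all dimensions and produces the sharp constant.

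The PCP theorem and parallel repetition \cite{almss,raz} give the following. For every $\gamma>0$ there is $q$ such that, for a system of constraints on pairs of distinct variables over the alphabet $\{1,\dots,q\}$, it is NP-hard to distinguish these two cases:
\begin{itemize}
\item YES: some assignment satisfies all constraints;
\item NO: every assignment satisfies at most a fraction $\gamma$ of them.
\end{itemize}
The next lemma is a version of Brieden's inapproximability theorem for norm maximization \cite{brieden}, which builds on hardness results for quadratic programming such as \cite{br}. We include a proof because we need the bound on the norms.

\begin{lemma}\label{L3}
From such a system one can construct, in polynomial time, a finite set $A$ of rational vectors with $0\in\inte\conv A$ and the following properties. The dimension, the cardinality and the norms of the vectors are polynomially bounded. In the YES case $1\le M(A)^2\le1+\gamma$, and in the NO case $M(A)^2\le2\gamma$.
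\end{lemma}

\begin{proof}
Let there be $V$ variables and $E$ constraints. By repeating all constraints equally often, we may assume that $E$ is a square. Let $\Lambda=\lceil\sqrt{Vq/\gamma}\,\rceil$. Introduce a coordinate $y_{i\alpha}$ for each variable $i$ and letter $\alpha$. Introduce a coordinate $z_{e\alpha\beta}$ for each constraint $e$, on variables $i$ and $l$, and each pair $(\alpha,\beta)$ that satisfies it. With $\pi_{i\alpha}=\frac1{2q}+\Lambda y_{i\alpha}$, impose
\[
\pi_{i\alpha}\ge0,\qquad\sum_\alpha\pi_{i\alpha}\le1,\qquad\sqrt E\,|z_{e\alpha\beta}|\le\min\{\pi_{i\alpha},\pi_{l\beta}\}.
\]
At the origin, each of these linear inequalities has slack at least $1/(2q)$. Dividing by the slacks gives a set $A$ with polynomially bounded norms.

On this polytope, $\|y\|^2\le Vq/\Lambda^2\le\gamma$ and
\[
\|z\|^2\le\frac1E\sum_{e,\alpha,\beta}\pi_{i\alpha}\pi_{l\beta}.
\]
Give each variable $i$, independently, the letter $\alpha$ with probability $\pi_{i\alpha}$, and leave it unassigned otherwise. The right side is the expected fraction of satisfied constraints. It is always at most $1$, and it is at most $\gamma$ in the NO case. In the YES case, a satisfying assignment gives a feasible point with $\|z\|=1$.
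\end{proof}

The second configuration is a nearly optimal covering of the sphere by large caps. The existence of such coverings is known; see \cite[Theorem 6]{jm}. We need a deterministic construction, and obtain it by greedy set cover in blocks of logarithmic dimension.

\begin{lemma}\label{L4}
Fix $\eta>0$, and let $d\to\infty$, $p/d\to\infty$ and $p\le d^{O(1)}$. For large $d$, one can construct in polynomial time a set $\mathcal S$ of at most $p$ vectors in the unit ball of $\R^d$ with $M(\mathcal S)\le(1+\eta)/\omega(p,d)$.
\end{lemma}

\begin{proof}
Fix a small rational $\kappa>0$. Then fix a rational $\tau\in(0,1)$ with $-\ln(1-\tau^2)<(1+\kappa)\tau^2$. Put
\[
b=\Bigl\lfloor\frac{2\ln(p/d)}{(1+\kappa)\tau^2}\Bigr\rfloor,
\]
so that $b\to\infty$ and $b=O(\ln d)$. On the unit sphere of $\R^b$, one coordinate has density proportional to $(1-t^2)^{(b-3)/2}$. Hence a cap $\{a:\ip{a}{u}\ge\tau\}$ has normalized measure $\sigma=(1-\tau^2)^{b/2}e^{o(b)}$.

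Take the nonzero points of $\frac{\kappa\tau}{2\sqrt b}\mathbb Z^b$ of norm at most $2$, and normalize them. They form a $\kappa\tau$-net $\mathcal N$ of the sphere, of size $e^{O(b)}=d^{O(1)}$.

Let $U\subseteq\mathcal N$. By averaging, some unit vector has inner product at least $\tau$ with at least $\sigma|U|$ points of $U$. Its nearest net point has inner product at least $(1-\kappa)\tau$ with these points. So the greedy algorithm covers $\mathcal N$, at level $(1-\kappa)\tau$, by a set $\mathcal S_0\subseteq\mathcal N$ with
\[
|\mathcal S_0|\le1+\sigma^{-1}\ln|\mathcal N|\le e^{(1+\kappa)\tau^2b/2}\le p/d
\]
for large $b$. Every unit vector has inner product at least $(1-2\kappa)\tau$ with some member of $\mathcal S_0$.

Split the $d$ coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. Place a copy of $\mathcal S_0$ in each block, using a coordinate projection of $\mathcal S_0$ if the block is short. The union $\mathcal S$ has at most $p$ elements, and
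\[
M(\mathcal S)\le\frac{\sqrt{\lceil d/b\rceil}}{(1-2\kappa)\tau}
=(1+o(1))\,\frac{\sqrt{1+\kappa}}{1-2\kappa}\cdot\frac1{\omega(p,d)} .
\]
It remains to choose $\kappa$ small in terms of $\eta$.
\end{proof}

We can now show that the constant in Theorem \ref{T3} is optimal.

\begin{theorem}\label{T6}
Let $m=m(n)$ be computable in polynomial time, with $m/n\to\infty$ and $m\le n^{O(1)}$. Consider instances with $m(n)$ balls of equal radius $r$, with no $n+1$ centers in a hyperplane, and with $C_0\in\inte\cK$.
\begin{enumerate}
\item For every fixed $\epsilon\in(0,1)$, it is NP-hard to find $x\in\cQ$ with
\[
\|x-C_0\|\ge\Rs-(1-\epsilon)\,r\,\omega(m,n).
\]
\item Under the further hypothesis $\cQ\subseteq\inte\cK$, it is NP-hard to attain the error $r\,\omega(m,n)/100$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The centers.} Fix a rational $\eta\in(0,1/4]$, and take $A$ from Lemma \ref{L3} with $\gamma=\eta^4/2$. Let $N$ be a sufficiently large, polynomially bounded integer that exceeds the dimension $N'$ of $A$, its cardinality, and its norms. Put
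\[
n=N^4,\qquad\omega=\omega(m,n),\qquad d=n-1-N',\qquad p=\lfloor m/2\rfloor-N-1 .
\]
Then $\omega(p,d)/\omega\to1$. Lemma \ref{L4}, applied with $\eta/2$, gives $\mathcal S\subset\R^d$ with $\omega M(\mathcal S)\le1+\eta$. Since $\omega=O(\sqrt{\ln n/n})$, the set
\[
A'=(\eta\omega A\times\{0\})\cup(\{0\}\times\mathcal S)
\]
lies in the unit ball of $\R^{n-1}$. Its polar $P'$ is a product, so
\[
M(A')^2=\frac{M(A)^2}{\eta^2\omega^2}+M(\mathcal S)^2 .
\]
To obtain equal radii, lift $A'$ to the unit sphere of $\R^n$:
\[
\hat A=\bigl\{(a,\pm\sqrt{1-\|a\|^2}):a\in A'\bigr\}\cup\{\pm e_n\}.
\]
This set has at most $m$ elements. Its polar lies between $P'\times\{0\}$ and $P'\times[-1,1]$. Therefore $M(A')^2\le M(\hat A)^2\le M(A')^2+1$.

In the YES case this gives $1/\eta\le\omega M(\hat A)\le2/\eta$. In the NO case it gives
\[
\omega^2M(\hat A)^2\le\eta^2+(1+\eta)^2+\omega^2\le(1+2\eta)^2 .
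\]
With $\delta=1/M(\hat A)$, we conclude that
\begin{equation}\label{gap}
\text{YES: }\ \eta\omega/2\le\delta\le\eta\omega,\qquad\qquad\text{NO: }\ \delta\ge(1-2\eta)\omega .
\end{equation}

\emph{The balls.} Let $C_0=0$. Take the centers $-a$ for $a\in\hat A$, with repetitions so that there are $m$ of them. Take the radius $r=\sqrt{1+s^2}$, where $s>0$ is chosen below. Then $\cK\supseteq\bar{\mathcal B}(0,\delta)$. For a unit vector $u$ and $t\ge0$, the point $tu$ lies in $\cQ$ if and only if $t^2+2t\max_a\ip{a}{u}\le s^2$. Hence
\begin{equation}\label{val}
\Rs=\sqrt{\delta^2+s^2}-\delta ,
\end{equation}
which is decreasing in $\delta$.

For part 1, take $\eta\le\epsilon/4$ and $s=\sqrt\omega$, so that $r=1+o(1)$. By \eqref{gap} and \eqref{val},
\[
\text{YES: }\ \Rs\ge s-\eta\omega,\qquad\qquad\text{NO: }\ \Rs\le s-(1-2\eta)\omega+\frac{\omega^2}{2s}.
\]
These bounds differ by $(1-3\eta-o(1))\,\omega$, which exceeds $(1-\epsilon)r\omega$ by a constant multiple of $\omega$. So the norm of the returned point distinguishes the two cases.

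For part 2, take $\eta=1/4$ and $s=\omega/8$. In both cases $\delta\ge s$, so $\Rs\le s^2/(2\delta)\le\delta/2$. Thus $\cQ\subseteq\inte\cK$. Now
\[
\text{YES: }\ \Rs\ge\frac{\sqrt5-2}8\,\omega,\qquad\qquad\text{NO: }\ \Rs\le\frac{\sqrt{17}-4}8\,\omega .
\]
These bounds differ by more than $0.014\,\omega$, and again $r=1+o(1)$.

\emph{Rational data and general position.} Move each center, and the common radius, by at most $\zeta=n^{-3}$. The new intersection lies between the unperturbed intersections with radii $r-2\zeta$ and $r+2\zeta$. By \eqref{val}, $\Rs$ changes by $O(\zeta/s)=o(\omega)$. The new hull contains $\bar{\mathcal B}(0,\delta-\zeta)$. All the conclusions above therefore persist.

To choose the perturbation, first round the data to rationals within $\zeta/2$. Then add $\xi\,(k,k^2,\dots,k^n)$ to the $k$th center. The affine determinant of any $n+1$ centers is a polynomial in $\xi$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomial length, so it has no root in $(0,2^{-\poly(n)}]$. A sufficiently small $\xi=2^{-\poly(n)}$ completes the construction.
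\end{proof}

\section{Conclusion}

The facet theorem of \cite{cos}, once its two cases are separated, holds for arbitrary radii on an explicit pyramid. When the optimal vertex is fixed on this pyramid, NP-hardness can begin immediately beyond it. Near lower-dimensional faces the complexity is governed by the codimension $j$: the exponent is $\Theta(j)$ under ETH.

For unrestricted $C_0$, with $m$ polynomially bounded and $m/n\to\infty$, the threshold for polynomial additive approximation is $(1+o(1))\,r\sqrt{2\ln(m/n)/n}$ unless $\mathrm P=\mathrm{NP}$. The sharp constant is not determined here when $m/n$ is bounded, or under the additional hypothesis $\cQ\subseteq\inte\cK$.

\end{document}
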